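# Active Learning of Fractal Classifiers Without Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the exact recovery, through label queries, of a partition of $n$ points of $\mathbb R^m$ into $k$ classes, each cut out by a concept from an affine-invariant family $\mathcal H$. Bressan et al. (2024) showed that without a margin this takes $\Omega(n)$ queries, provided $\mathcal H$ is not "fractal". We ask what happens for fractal families, and find that the best achievable cost is governed by Hausdorff dimension. For every $s\in(0,m)$ we construct a compact set of dimension $s$ whose affine copies can be learned with $\mathrm{poly}(m)\cdot k/(m-s)$ queries, with no margin and no dependence on $n$. Conversely, every affine-invariant family with a Borel concept of dimension $s$ requires $\Omega(km/(m-s))$ queries. For $m\ge2$, the cost is $\Omega(n)$ as soon as one concept and its complement both have dimension $m$. It also follows that, for fixed $m$, the least possible VC dimension of the affine copies of an $s$-dimensional set is $\Theta(1/(m-s))$.

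**Keywords:** active learning, coslicing dimension, margin, Hausdorff dimension, VC dimension

## 1. Introduction

A learner holds a set $X\subset\mathbb R^m$ of $n$ points, partitioned into $k$ hidden classes. Each class is the intersection of $X$ with a concept from a known family $\mathcal H$. The learner asks for labels one at a time and must return the whole partition.

Bressan et al. (2024) proved that $\mathcal O(\log n)$ queries suffice exactly when the *coslicing dimension* of $\mathcal H$ is finite. They then considered families closed under affine maps, and showed that for these a margin between the classes is indispensable: without one, $\Omega(n)$ queries are needed (their Theorem 22). This result assumes that $\mathcal H$ is *non-fractal*, meaning that some concept and its complement both contain a ball. The assumption is there to set aside families such as the affine copies of the Cantor set.

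Some assumption is certainly needed, since a class cut out by a hyperplane is determined by $m$ of its points. Other algebraic sets behave similarly, but all these examples have dimension at most $m-1$. The Cantor set, on the other hand, is not an exception at all. Let $x_i=2\cdot9^{-i}$ for $i\in[n]$, and for $I\subseteq[n]$ let $t_I=\sum_{i\notin I}x_i$. If $i\in I$, the ternary digits of $x_i+t_I$ are all $0$ or $2$. If $i\notin I$, a carry creates two consecutive digits $1$. Translates of the Cantor set therefore produce all $2^n$ labelings, and every label has to be queried.

This leads to the question of the present work: *can a fractal affine-invariant family be learned without margin, and how large can its concepts be?*

### 1.1 Our contributions

We show that the concepts can have any Hausdorff dimension $s<m$, and that for fixed $m$ the optimal number of queries is $\Theta(k/(m-s))$.

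#### 1.1.1 Fractal classes that need no margin

For every $s\in(0,m)$ we construct a compact set $E$ of dimension $s$ whose affine copies are learned by a deterministic algorithm with $\mathcal O\big(km^5\lceil 1/(m-s)\rceil\big)$ queries (Theorem 2). This bound is independent of $n$ and polynomial in $m$, whereas learning under a small margin alone costs exponentially in $m$. Learnability is also typical among random fractals: it holds almost surely for fractal percolation, the standard random Cantor set (Theorem 3).

The difficulty is that $E$ must behave well under all affine maps at once. We derive this from two arithmetic properties: $E$ is linearly independent over $\mathbb Q$, and its finite subsets have transcendence degree proportional to their size. The first property forces the concepts of a hard instance to send a typical point to many different points of $E$. The second rules this out, through an inequality in the spirit of Freiman's lemma (Lemma 10).

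#### 1.1.2 Hausdorff dimension as an obstruction

If a Lebesgue-null Borel set has dimension $s$, then its similar copies shatter $N$ points whenever $N(m-s)<m$. This gives a lower bound of $\Omega(km/(m-s))$ queries, even if SEED queries are allowed (Theorem 14). For $m\geq2$ we also obtain the $\Omega(n)$ bound of Bressan et al. (2024) with "contains a ball" weakened to "has dimension $m$" (Theorem 15). By Theorem 2, no smaller dimension would do.

## 2. Related work

The closest results are Theorems 21 and 22 of Bressan et al. (2024), described above. The coslicing dimension is a relative of the slicing dimension of Kivinen (1995) and the star number of Hanneke and Yang (2015). Bressan et al. (2022) obtain bounds polynomial in $m$, using a margin together with SEED queries. Black et al. (2026) study axis-aligned partitions, which need no margin but are not invariant under rotations. We know of no earlier analysis of the fractal case. Our learner is the closure algorithm (Natarajan, 1987; Helmbold et al., 1990); the contribution is the bound on its cost.

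Iosevich et al. (2025) also connect VC dimension with Hausdorff dimension. There the fractal is the domain and the concepts are spheres, while here the concepts themselves are fractal. Keleti (1999) built a compact subset of $\mathbb R$ of dimension $1$ that meets each of its nontrivial translates at most once. Máthé (2017) built large sets avoiding polynomial patterns of bounded degree, and we use the linear case of his theorem. Shmerkin and Suomala (2020) find the thresholds at which patterns appear in fractal percolation; Lemma 8 is a first-moment estimate of the same kind. Lemma 17 follows the method of Greenleaf et al. (2015) and Chatzikonstantinou et al. (2017) for finding a positive measure of configurations in a set of large dimension.

Lower bounds on transcendence degree in terms of cardinality appear in model theory as predimension inequalities (Hrushovski, 1993; Poizat, 1999). The proof of Lemma 10 adapts the scaling method for Sylvester–Gallai theorems (Barak et al., 2011; Dvir and Hu, 2016), from which Dvir et al. (2014) derive a variant of Freiman's lemma. Lemma 11 is a form of a known scaling theorem (Barthe, 1998; Forster, 2002; Bennett et al., 2008), and we include its proof for completeness.

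## 3. Preliminaries and notation

Concepts are Borel subsets of $\mathbb R^m$, and $\dim_H$ denotes Hausdorff dimension. Affine maps of $\mathbb R^m$ are always invertible. We write $\mathrm{Aff}(E)$ for the family of affine images of $E$. A *similarity* is a map $x\mapsto\rho Ox+b$ with $\rho>0$ and $O$ orthogonal. For finite $Z\subset\mathbb R^m$, let $\mathrm{rk}(Z)\le m+1$ be the largest size of an affinely independent subset of $Z$. Let $\mathrm{td}(Z)$ be the transcendence degree over $\mathbb Q$ of the field generated by the coordinates of the points of $Z$. For a set $G$ of maps, let $G(x)=\{g(x):g\in G\}$.

A partition $\mathcal C=(C_1,\dots,C_k)$ of $X$ is *realized* by $\mathcal H$ if each nonempty class equals $X\cap h$ for some $h\in\mathcal H$. It has *one-versus-all margin* $\gamma$ under pseudometrics $d_1,\dots,d_k$ if $d_i(C_i,X\setminus C_i)>\gamma\,\phi_{d_i}(C_i)$ for all $i$, where $\phi$ denotes diameter. The oracle $O_{\mathcal C}$ returns the label of a point. The query $\mathrm{SEED}(U,i)$ returns some point of $U\cap C_i$, or reports that there is none. Our lower bounds concern the worst-case expected number of queries of randomized algorithms that return $\mathcal C$ with probability at least $2/3$.

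The family $\mathcal H$ *coslices* $X$ if, for each $x\in X$, both $\{x\}$ and $X\setminus\{x\}$ have the form $X\cap h$ with $h\in\mathcal H$. The supremum of the sizes of finite cosliced sets is $\mathrm{cosl}(\mathcal H)$. Our upper bounds control a larger quantity.

**Definition 1 (Chain)** *A chain of length $n$ in $\mathcal H$ consists of points $x_1,\dots,x_n$ and concepts $h_1,\dots,h_n\in\mathcal H$ such that $x_j\notin h_j$ for all $j$, and $x_i\in h_j$ for all $i<j$. The supremum of the lengths of chains is $\mathrm{ch}(\mathcal H)$.*

The points of a chain are distinct, and every subsequence of a chain is a chain. Shattered sets are cosliced and cosliced sets form chains, so
$$\text{vc-dim}(\mathcal H)\le\mathrm{cosl}(\mathcal H)\le\mathrm{ch}(\mathcal H).\tag{1}$$
When $\mathcal H=\mathrm{Aff}(E)$ we write $h_j=g_j^{-1}(E)$. A chain is then a sequence $(x_j,g_j)$ with $g_j(x_j)\notin E$, and $g_j(x_i)\in E$ for $i<j$.

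*Fractal percolation* with parameter $p\in(0,1)$ starts from a closed cube, which is the surviving cube of level $0$. Each surviving cube is split into $2^m$ equal closed cubes of the next level, and each of these survives independently with probability $p$. The compact set $\Gamma_p$ consists of the points that lie in a surviving cube of every level.

## 4. Learning fractal classifiers without margin

This section analyzes ChainRec (Algorithm 1) on the affine copies of a fractal. We prove two theorems.

**Theorem 2** *For all $m\ge1$ and $s\in(0,m)$ there is a compact set $E\subset\mathbb R^m$ with $\dim_HE=s$ and*
$$\mathrm{ch}(\mathrm{Aff}(E))=\mathcal O\Big(m^5\Big\lceil\frac1{m-s}\Big\rceil\Big).$$
*ChainRec learns every $k$-partition realized by $\mathrm{Aff}(E)$ with $\mathcal O\big(km^5\lceil1/(m-s)\rceil\big)$ label queries. Moreover, for every $\gamma>0$, $\mathrm{Aff}(E)$ realizes $2$-partitions of arbitrarily large sets that do not have one-versus-all margin $\gamma$ under any choice of seminorms.*

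**Theorem 3** *Let $p\in(0,1)$ and $L=\lceil1/\log_2(1/p)\rceil$. Almost surely, $\mathrm{ch}(\mathrm{Aff}(\Gamma_p))\le(2mL)^{\mathcal O(m)}$.*

Both proofs bound the number of distinct images of points under a set of affine maps (Section 4.3). The better bound of Theorem 2 comes from also removing all rational linear relations from the set.

### 4.1 ChainRec

For $S\subset\mathbb R^m$ let $\mathrm{cl}(S)=\bigcap\{h\in\mathcal H:S\subseteq h\}$. If $\mathcal H=\mathrm{Aff}(E)$ with $E$ bounded, then $\mathrm{cl}(\emptyset)=\emptyset$.

**Algorithm 1** ChainRec$(X,O_{\mathcal C},\mathcal H)$

```
S_1 := ... := S_k := ∅
while some x ∈ X lies outside cl(S_1) ∪ ... ∪ cl(S_k) do
    i := O_C(x)
    add x to S_i
return (X ∩ cl(S_1), ..., X ∩ cl(S_k))
```

**Lemma 4** *If $\mathrm{cl}(\emptyset)=\emptyset$ and $\mathcal C$ is realized by $\mathcal H$, then ChainRec returns $\mathcal C$ after at most $k\,\mathrm{ch}(\mathcal H)$ queries.*

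**Proof** At all times $S_i\subseteq C_i$, so $X\cap\mathrm{cl}(S_i)\subseteq C_i$ by realizability. At termination these sets cover $X$, so they are the classes. Let $x_1,x_2,\dots$ be the points added to $S_i$, in order. Since $x_j\notin\mathrm{cl}(\{x_1,\dots,x_{j-1}\})$, some concept contains $x_1,\dots,x_{j-1}$ but not $x_j$. Hence $|S_i|\le\mathrm{ch}(\mathcal H)$. ■

### 4.2 Generic sets of large dimension

**Definition 5** *Let $L$ be a positive integer. A set $E\subset\mathbb R^m$ is $L$-generic if $|A|\le L\,\mathrm{td}(A)$ for every finite $A\subseteq E$.*

The construction relies on two published results.

**Theorem 6 (Máthé 2017, Theorem 2.3)** *Let $P_1,P_2,\dots$ be nonzero polynomials with rational coefficients and degree at most $d$, where $P_j$ is defined on $(\mathbb R^m)^{t_j}$. There is a compact $K\subset\mathbb R^m$ with $\dim_HK=m/d$ such that no $P_j$ vanishes at a tuple of distinct points of $K$.*

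**Theorem 7 (Hawkes 1981; see Mörters and Peres 2010, Theorem 9.5)** *Let $p=2^{-\alpha}$, and let $K$ be a closed subset of the initial cube with $\dim_HK>\alpha$. For every $\varepsilon>0$, with positive probability $\dim_H(K\cap\Gamma_p)\ge\dim_HK-\alpha-\varepsilon$.*

**Lemma 8** *If $p\le2^{-1/L}$, then $\Gamma_p$ is almost surely $L$-generic.*

**Proof** Suppose that distinct points $y_1,\dots,y_n$ have transcendence degree $D<n/L$. The rational polynomials vanishing at $(y_1,\dots,y_n)$ define a real algebraic set $V\subset\mathbb R^{mn}$ of dimension at most $D$. By Hilbert's basis theorem there are only countably many such sets. It thus suffices to fix $n,D,V$ and a rational $\eta>0$, and to show that almost surely $V\cap\Gamma_p^n$ contains no tuple whose points are pairwise at distance at least $\eta$.

By the standard covering bound for algebraic sets (Wongkew, 1993), $V$ meets at most $C_V2^{Dt}$ products of $n$ cubes of level $t$. Let $t_0$ be a level at which cubes have diameter less than $\eta$, and let $t>t_0$. If a product contains an $\eta$-separated tuple, then its $n$ cubes have distinct ancestors at every level from $t_0$ on. They therefore all survive with probability at most $p^{n(t-t_0)}$. The probability in question is thus at most $C_V2^{Dt-n(t-t_0)/L}$, which tends to $0$ as $t\to\infty$. ■

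**Lemma 9** *If $s>0$ and $1/L<m-s$, there is a compact $L$-generic set $E\subset\mathbb R^m$ with $\dim_HE=s$ that is linearly independent over $\mathbb Q$.*

**Proof** Apply Theorem 6 to all nonzero rational linear forms in the first coordinates of finitely many points. This gives a compact set $K$ of dimension $m$ that is linearly independent over $\mathbb Q$. Run fractal percolation with $p=2^{-1/L}$ in a cube containing $K$. By Theorem 7 and Lemma 8, with positive probability $K\cap\Gamma_p$ is $L$-generic and has dimension greater than $s$. It then has a compact subset $E$ of dimension exactly $s$ (Mattila, 1995, Chapter 8). Both required properties pass to subsets. ■

### 4.3 Counting images in a generic set

The next lemma is the core of the upper bound. It says that if many affine maps send many points into an $L$-generic set, then the maps must often agree.

**Lemma 10** *Let $E$ be $L$-generic. Let $Y$ be a set of $N\geq1$ points and $G$ a set of $R$ affine maps, with $g(y)\in E$ for all $g\in G$ and $y\in Y$. Then*
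$$\sum_{y\in Y}|G(y)|\le11\Big(LmN+Lm^2R+R\sqrt{Lm^3N}\Big).$$

We will linearize the equations $v=g(y)$ and then choose a convenient inner product, using the following fact.

**Lemma 11** *Let $(T_u)$ be finitely many subspaces of a finite-dimensional real vector space $W$, with weights $p_u>0$. Suppose that $\sum_up_u\dim(T_u\cap S)\le\dim S$ for every subspace $S$. Then $W$ has an inner product for which the orthogonal projections $P_u$ onto $T_u$ satisfy $\sum_up_uP_u\preceq2I$.*

**Proof** Identify $W$ with Euclidean $\mathbb R^D$. For positive definite quadratic forms $q\le\|\cdot\|_2^2$ define
$$\Phi(q)=\sum_up_u\ln\det(q|_{T_u})-\ln\det q,$$
where determinants are taken in Euclidean orthonormal bases.

We first show that $\Phi$ is bounded below. Fix an ordered orthonormal basis $e=(e_1,\dots,e_D)$. Let $S_i=\mathrm{span}(e_1,\dots,e_i)$ and $I_u=\{i:T_u\cap S_i\ne T_u\cap S_{i-1}\}$. Since $|I_u\cap[i]|=\dim(T_u\cap S_i)$, the numbers $A_i=\sum_up_u|I_u\cap[i]|-i$ are nonpositive. Whenever $0<\lambda_1\le\dots\le\lambda_D\le\lambda_{D+1}=1$, summation by parts therefore gives
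$$\sum_up_u\sum_{i\in I_u}\ln\lambda_i-\sum_{i=1}^D\ln\lambda_i=\sum_{i=1}^DA_i(\ln\lambda_i-\ln\lambda_{i+1})\ge0.\tag{2}$$

Express a fixed orthonormal basis of $T_u$ in an orthonormal basis $e'$ of $W$, and let $M_u(e')$ be the minor on the coordinates $I_u$. An echelon basis of $T_u$ shows that $M_u(e)\ne0$. Hence all the $|M_u(e')|$ are bounded away from zero for $e'$ in a neighborhood of $e$. If $q$ is diagonal in such an $e'$, with eigenvalues $\lambda_1\le\dots\le\lambda_D$, the Cauchy–Binet formula gives
$$\det(q|_{T_u})\ge M_u(e')^2\prod_{i\in I_u}\lambda_i.$$
By (2), $\Phi$ is bounded below on these forms. Finitely many such neighborhoods cover the orthogonal group, so $\inf\Phi>-\infty$.

Now choose $q$ with $\Phi(q)<\inf\Phi+\frac14$, and use its inner product. Suppose that a unit vector $z$ has $\sum_up_u\|P_uz\|^2>2$. The form $q'=q-\frac12\langle z,\cdot\rangle^2$ is positive definite and at most $q$, and
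$$\Phi(q')-\Phi(q)=\sum_up_u\ln\Big(1-\frac{\|P_uz\|^2}2\Big)+\ln2<-1+\ln2<-\frac14.$$
This contradicts the choice of $q$. ■

**Proof [of Lemma 10]** Let $V=\bigcup_yG(y)\subseteq E$. For each $y\in Y$ and each $v\in G(y)$, select one pair $(g,y)$ with $g(y)=v$. We must bound the size of the set $\Pi$ of selected pairs. Pairs of $\Pi$ with the same $y$ have different values $g(y)$ by construction. So do pairs with the same $g$, because $g$ is injective.

*Step 1: linearization.* Let $\mathbb F\subset\mathbb R$ be the field generated by the coordinates of the points of $Y$ and the coefficients of the maps in $G$. Let $\tau_1,\dots,\tau_D$ be a transcendence basis of $\mathbb F$. The partial derivatives $\partial/\partial\tau_i$ extend uniquely to derivations of $\mathbb F$, and define a gradient $\nabla:\mathbb F\to\mathbb R^D$. By the Jacobian criterion, the gradients of any subset of $\mathbb F$ span a space whose dimension is the transcendence degree of that subset (Lang, 2002, Chapter VIII, §5).

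For a point or map $u$, let $T_u\subseteq\mathbb R^D$ be spanned by the gradients of its coordinates or coefficients. Then
$$\dim T_y\le m,\qquad\dim T_g\le2m^2,\qquad T_{g(y)}\subseteq T_g+T_y,$$
where the inclusion follows from the product rule.

We claim that there are nonzero vectors $t_v\in T_v$, for $v\in V$, such that
$$|\{v:t_v\in S\}|\le L\dim S\quad\text{for every subspace }S.\tag{3}$$
Let $B_v\subset(\mathbb R^D)^L$ be a basis of $(T_v)^L$ made of vectors with a single nonzero block. For each $A\subseteq V$, the set $\bigcup_{v\in A}B_v$ has rank $L\,\mathrm{td}(A)\ge|A|$. By the transversal theorem of Rado (1942), this condition guarantees linearly independent representatives $b_v\in B_v$. Let $t_v$ be the nonzero block of $b_v$. Since $t_v\in S$ implies $b_v\in S^L$, we obtain (3).

*Step 2: scaling.* Give each line $\mathbb Rt_v$ the weight $1/(2L)$ and each $T_y$ the weight $p=\sqrt{m/(LN)}$. Choose a subspace $S$ maximizing
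$$\Delta(S)=\frac{|\{v:t_v\in S\}|}{2L}+p\sum_y\dim(T_y\cap S)-\dim S.$$
From $\Delta(S)\ge\Delta(\{0\})=0$ and (3) we get $\dim S\le2pmN$. Discard the pairs of $\Pi$ whose value $v$ has $t_v\in S$. Each value occurs in at most $R$ pairs, so by (3) at most $2pLmNR$ pairs are discarded.

Pass to the quotient $W=\mathbb R^D/S$. For $S'\supseteq S$, the image of a subspace $T$ meets $S'/S$ in dimension $\dim(T\cap S')-\dim(T\cap S)$. The inequalities $\Delta(S')\le\Delta(S)$ are therefore the hypothesis of Lemma 11 for the images of our weighted subspaces. Take the resulting inner product, and let $P_v,P_y,P_g$ be the projections onto the images of $\mathbb Rt_v,T_y,T_g$. Then
$$\sum_vP_v\preceq4L\,I,\qquad\sum_yP_y\preceq\frac2p\,I.\tag{4}$$

*Step 3: counting.* Consider a remaining pair $(g,y)$ with value $v$. A unit vector $t$ in the range of $P_v$ can be written as $t=a+b$, with $a$ and $b$ in the ranges of $P_g$ and $P_y$. Let $\theta$ be the operator norm of $P_gP_y$, so that $\theta^2\le\mathrm{tr}(P_gP_y)$. We have
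$$1=\|a+b\|^2\ge(1-\theta)(\|a\|^2+\|b\|^2),$$
and by the Cauchy–Schwarz inequality,
$$1=\big(\langle P_gt,a\rangle+\langle P_yt,b\rangle\big)^2\le\big(\|P_gt\|^2+\|P_yt\|^2\big)\big(\|a\|^2+\|b\|^2\big).$$
Thus $\|P_gt\|^2+\|P_yt\|^2\ge1-\theta$, which gives
$$\mathrm{tr}(P_gP_v)+\mathrm{tr}(P_yP_v)+\mathrm{tr}(P_gP_y)\ge1-\theta+\theta^2\ge\frac34.$$

Sum this over the remaining pairs. No $(g,v)$, $(y,v)$ or $(g,y)$ occurs twice, and the trace of a product of two projections is nonnegative. By (4), the three sums are at most $8Lm^2R$, $4LmN$ and $4m^2R/p$, respectively. Hence
$$|\Pi|\le2pLmNR+\frac43\Big(8Lm^2R+4LmN+\frac{4m^2R}p\Big).$$
Substituting the value of $p$ proves the lemma. ■

### 4.4 Chains and proof of Theorem 2

We now show that a long chain produces too many images for Lemma 10. The first step is to find many maps in the chain that are independent over $\mathbb Q$.

**Lemma 12** *Let $E$ be linearly independent over $\mathbb Q$. Let $(x_j,g_j)_{j\in[b]}$ be a chain in $\mathrm{Aff}(E)$ whose points lie in an affine subspace $F$ of dimension $r-1$. If the restrictions $g_j|_F$ span a $\mathbb Q$-vector space of dimension $R$, then $b\le(r+1)(R+1)$.*

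**Proof** Let $y_i=g_i(x_i)\notin E$. Extend $\{(v,1):v\in E\}$ to a basis of the $\mathbb Q$-vector space $\mathbb R^m\times\mathbb Q$. Some coordinate of $(y_i,1)$ in this basis is nonzero, and that coordinate vanishes at $(v,1)$ for all $v\in E$ with at most one exception. We thus have a point $v_i\ne y_i$ and a $\mathbb Q$-affine function $f_i:\mathbb R^m\to\mathbb Q$ that vanishes on $E\setminus\{v_i\}$ but not at $y_i$.

Choose a real linear functional $\ell$ with $\ell(y_i)\ne\ell(v_i)$ for all $i$, and define $b\times b$ matrices
$$A_{ij}=f_i(g_j(x_i)),\qquad B_{ij}=\ell(g_j(x_i))-\ell(v_i).$$
The $j$-th column of $A$ is a fixed $\mathbb Q$-affine function of $g_j|_F$, so $A$ has rank at most $R+1$. The real affine functions on $F$ form a space of dimension $r$, so $B$ has rank at most $r+1$. The entrywise product of $A$ and $B$ therefore has rank at most $(r+1)(R+1)$.

The diagonal entries of this product are nonzero. For $i<j$ we have $g_j(x_i)\in E$, so $B_{ij}=0$ if $g_j(x_i)=v_i$, and $A_{ij}=0$ otherwise. The product is thus triangular and has rank $b$. ■

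The second step is a standard property of the greedy algorithm.

**Lemma 13** *Let $Z$ be finite and nonempty, let $w=|Z|/\mathrm{rk}(Z)$, and suppose that $|Z'|\le w\,\mathrm{rk}(Z')$ for all $Z'\subseteq Z$. For every $u:Z\to\mathbb N$ there is an affine basis $B\subseteq Z$ of the affine hull of $Z$ such that $\sum_{z\in Z}u(z)\ge w\sum_{z\in B}u(z)$.*

**Proof** Build $B$ greedily, in nondecreasing order of $u$. For $Z_t=\{z:u(z)\le t\}$ we then have $|B\cap Z_t|=\mathrm{rk}(Z_t)$. Therefore
$$|Z\setminus Z_t|\ge w\big(\mathrm{rk}(Z)-\mathrm{rk}(Z_t)\big)=w|B\setminus Z_t|.$$
Summing over $t=0,1,\dots$ gives the claim. ■

**Proof [of Theorem 2]** Let $L=\lfloor1/(m-s)\rfloor+1$, and take $E$ from Lemma 9. Consider a chain of length $n$ in $\mathrm{Aff}(E)$. Among the nonempty subsets $Z$ of its points, choose one maximizing $w=|Z|/\mathrm{rk}(Z)$. Let $r=\mathrm{rk}(Z)$, and let $F$ be the affine hull of $Z$. Since $n\le(m+1)w$, it suffices to prove $w=\mathcal O(Lm^4)$. In particular we may assume $w\ge8(r+1)$.

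Keep only the subchain with points in $Z$, and consider its last $b=\lfloor w/2\rfloor$ terms. By Lemma 12, their maps include a set $G$ whose restrictions to $F$ are linearly independent over $\mathbb Q$ and whose size $R$ satisfies
$$R\ge\frac b{r+1}-1\ge\frac w{8(r+1)}.\tag{5}$$
Let $Y\subset Z$ be the set of points of the earlier terms. Then $|Y|\le rw$, and every map in $G$ sends $Y$ into $E$.

Apply Lemma 13 with $u(z)=|G(z)|$ to obtain an affine basis $B$ of $F$. Evaluation at the points of $B$ is an injective $\mathbb Q$-linear map from the span of $\{g|_F:g\in G\}$ into $\prod_{z\in B}\mathrm{span}_{\mathbb Q}\,G(z)$. Hence $R\le\sum_{z\in B}u(z)$, and so $\sum_{z\in Z}u(z)\ge wR$. The $b$ points of $Z\setminus Y$ contribute at most $wR/2$ to this sum. Lemma 10 now yields
$$\frac{wR}2\le\sum_{y\in Y}|G(y)|\le11\Big(Lmrw+Lm^2R+R\sqrt{Lm^3rw}\Big).$$
One of the three terms in parentheses is at least $wR/66$.

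- If it is the first, then $R\le66Lmr$, and (5) gives $w=\mathcal O(Lm^3)$.
- If it is the second, then $w\le66Lm^2$.
- If it is the third, then $w\le66^2Lm^3r=\mathcal O(Lm^4)$.

This proves the bound on $\mathrm{ch}(\mathrm{Aff}(E))$, and the query bound follows from Lemma 4.

For the last claim, take any finite $A\subset E$ containing two distinct points $a,a'$. Let $t=\delta(a-a')$, where $\delta$ is rational and $0<\delta<\min(1,\gamma)$. By linear independence, no two points of $E$ differ by $t$. Thus $E$ and $E+t$ are disjoint, and they realize the partition $(A,A+t)$. Under any seminorm, the two classes are at distance at most $\|t\|\le\gamma\,\phi(A)$. ■

### 4.5 Proof of Theorem 3

By Lemma 8 we may assume that $E=\Gamma_p$ is $L$-generic. Given a chain of length $n$, define $Z,w,r,F$ as above, and set $R=(22Lm)^r$. We show that $w\le9mR^2$, which suffices because $n\le(m+1)w$.

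This is clear if $|Z|\le R$. Otherwise let $G$ consist of the last $R$ maps of the subchain on $Z$, and let $Y$ consist of the points of the earlier terms. The maps in $G$ have distinct restrictions to $F$, because $g_i(x_i)\notin E$ and $g_j(x_i)\in E$ for $i<j$. For the basis $B$ given by Lemma 13 with $u(z)=|G(z)|$, we therefore have $\prod_{z\in B}u(z)\ge R$. The AM–GM inequality gives $\sum_{z\in B}u(z)\ge22Lmr$. By Lemmas 13 and 10,
$$22Lmrw-R^2\le\sum_{y\in Y}|G(y)|\le11\Big(Lmrw+Lm^2R+R\sqrt{Lm^3rw}\Big).$$
Hence one of $R^2$, $Lm^2R$ and $R\sqrt{Lm^3rw}$ is at least $Lmrw/3$. In each case $w\le9mR^2$. ■

## 5. Lower bounds

This section shows that no set of dimension $s$ beats Theorem 2 by more than a factor polynomial in $m$. Invariance under similarities is enough for this.

**Theorem 14** *Let $\mathcal H$ be closed under similarities and contain a Lebesgue-null concept $h$ with $\dim_Hh=s$. Let $N$ be a positive integer with $N(m-s)<m$. Then $\mathcal H$ shatters a set of $N$ points. Moreover, for every $k\ge2$ there is a set $X$ of $\lfloor k/2\rfloor N$ points on which learning the $k$-partitions realized by $\mathcal H$ takes at least $|X|/6$ label and SEED queries.*

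**Theorem 15** *Let $m\ge2$. Let $\mathcal H$ be closed under similarities and contain a concept $h$ with $\dim_Hh=\dim_H(\mathbb R^m\setminus h)=m$. Then $\mathrm{cosl}(\mathcal H)=\infty$, and there are arbitrarily large sets $X$ on which learning the $2$-partitions realized by $\mathcal H$ takes $\Omega(|X|)$ label queries.*

For $0<s<m$, a set of dimension $s$ is null, and Theorem 14 applies with $N=\lceil m/(m-s)\rceil-1\ge m/(2(m-s))$. Together with Theorem 2 and (1), this answers our question.

**Corollary 16** *Fix $m\geq1$. For $s\in(0,m)$, consider the affine-invariant families that contain a concept of dimension $s$. Over these families, the minimum of each of $\text{vc-dim}$, $\mathrm{cosl}$ and $\mathrm{ch}$ is $\Theta(1/(m-s))$. For $k\ge2$, the minimum worst-case number of queries needed to learn realized $k$-partitions is $\Theta(k/(m-s))$.*

The hypotheses of the two theorems are needed. Translations alone do not suffice in Theorem 14: distinct translates of the set of Keleti (1999) share at most one point, so their chains have length at most $3$, although $s=m=1$. Theorem 15 fails for $m=1$, where intervals have coslicing dimension $2$.

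### 5.1 Proof of Theorem 14

We show that $N$ random points of a random similar copy of $h$ are almost surely shattered. In this subsection $C$ denotes constants that do not depend on the index $j$.

**Lemma 17** *Let $0<a<m/N$. Let $\mu$ be a compactly supported probability measure on $\mathbb R^m$ with $\mu(B(x,\delta))\le C\delta^{m-a}$ for all $x$ and all $\delta>0$. Draw independently $\rho$ uniform in $[1,2]$, a uniform orthogonal matrix $O$, a vector $b$ uniform in $[0,1]^m$, and $y_1,\dots,y_N$ from $\mu$. Let $g(y)=\rho Oy+b$. Then the law $\nu$ of $(g(y_1),\dots,g(y_N))$ is absolutely continuous.*

**Proof** For $N=1$ the random translation suffices, so let $N\ge2$. Take a smooth radial $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. For $j\ge0$ let $\psi_j$ have Fourier transform $\chi(2^{-j}\xi)$. For an independent copy $g'$ of $g$ define
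$$\Psi_j(g,g')=\iint\psi_j\big(g(y)-g'(y')\big)\,d\mu(y)\,d\mu(y').$$
By Fourier inversion,
$$\int|\hat\nu(\xi_1,\dots,\xi_N)|^2\prod_{i=1}^N\chi(2^{-j}\xi_i)\,d\xi=\mathbb E\,\Psi_j^N.$$
If the right side is bounded in $j$, then $\hat\nu\in L^2$ by Fatou's lemma, and $\nu$ has a density. Since $\Psi_0$ is bounded, it suffices to show that the $L^N$ norms of $\Delta_j=\Psi_j-\Psi_{j-1}$ are summable.

We have $|\psi_j(z)|\le C2^{jm}(1+2^j\|z\|)^{-m-1}$. Summing over dyadic annuli and using the hypothesis on $\mu$ gives $|\Psi_j(g,g')|\le C2^{ja}$, uniformly over similarities with ratios in $[1,2]$. Thus $|\Delta_j|\le C2^{ja}$. Taking both maps to be the identity also gives
$$\int_{\|\xi\|\le2^j}|\hat\mu(\xi)|^2\,d\xi\le C2^{ja}.\tag{6}$$

Next, fix the linear parts of $g$ and $g'$. Then $\Delta_j$ is a function of $b-b'$, whose density is at most $1$. Apply Plancherel's theorem in this variable, and then average over the two independent linear parts:
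$$\mathbb E\,\Delta_j^2\le\int_{2^{j-1}\le\|\xi\|\le2^{j+1}}\Big(\mathbb E\,|\hat\mu(\rho O^{\top}\xi)|^2\Big)^2d\xi.$$
For $\xi$ in this range, $\rho O^\top\xi$ has density at most $C2^{-jm}$ and norm at most $2^{j+2}$. By (6), the inner expectation is at most $C2^{j(a-m)}$. Hence $\mathbb E\,\Delta_j^2\le C2^{j(2a-m)}$, and
$$\mathbb E|\Delta_j|^N\le C2^{ja(N-2)}\,\mathbb E\,\Delta_j^2\le C2^{j(Na-m)}.$$
This decays geometrically because $Na<m$. ■

**Proof [of Theorem 14]** Choose $a$ with $m-s<a<m/N$. Since $\dim_Hh>m-a$, Frostman's lemma (Mattila, 1995, Theorem 8.8) provides a measure $\mu$ as in Lemma 17 with support in $h$. Let $x=(x_1,\dots,x_N)$, where $x_i=g(y_i)$. These points are almost surely distinct.

Fix $I\subseteq[N]$, and let $\kappa(x_I,\cdot)$ be the conditional law of $g$ given $x_I=(x_i)_{i\in I}$. Given $x$, draw a similarity $g_I$ from $\kappa(x_I,\cdot)$. The pair $(g_I,x_I)$ has the same law as $(g,x_I)$, so almost surely $x_i\in g_I(h)$ for all $i\in I$. For $l\notin I$, the conditional probability that $x_l\in g_I(h)$ is
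$$f(x)=\kappa\big(x_I,\{\sigma:x_l\in\sigma(h)\}\big).$$
Every $\sigma(h)$ is null, so Fubini's theorem gives $\int f\,dx_l=0$ for all values of the other coordinates. Thus $f=0$ Lebesgue-almost everywhere, and hence $\nu$-almost everywhere by Lemma 17. Almost surely, then, the $2^N$ concepts $g_I(h)$ shatter $X_0=\{x_1,\dots,x_N\}$. Fix such an outcome.

Let $U\supseteq X_0$ be the union of these $2^N$ concepts, and let $K=\lfloor k/2\rfloor$. As $U$ is null, almost every choice of $t_1,\dots,t_K\in\mathbb R^m$ makes $X_0+t_i$ disjoint from $U+t_j$ for all $i\ne j$. Let $X=\bigcup_i(X_0+t_i)$. Label each point of $X_0+t_i$ with $2i-1$ or $2i$ by an independent fair coin. Every resulting partition is realized by $\mathcal H$.

Let SEED return the first valid point in a fixed order. Such a query can be answered by revealing coins in that order until a valid point is found. Each query of either type therefore reveals at most two new coins in conditional expectation. If some coin is still hidden at the end, the output is correct with conditional probability at most $1/2$. An algorithm that succeeds with probability $2/3$ must thus have all coins revealed with probability at least $1/3$, so it makes at least $|X|/6$ queries in expectation. ■

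### 5.2 Proof of Theorem 15

It suffices to prove $\mathrm{cosl}(\mathcal H)=\infty$. Indeed, on a cosliced set $X$ every partition $(\{x\},X\setminus\{x\})$ is realized, and locating a uniformly random $x$ takes $\Omega(|X|)$ label queries.

If $h$ is null, Theorem 14 applies for every $N$. If its complement is null, we apply Theorem 14 to the family of complements, which shatters the same sets. We may therefore assume that $h$ and its complement both have positive measure. We show that every finite subset $X$ of the unit sphere is cosliced; since $m\ge2$, such sets can be arbitrarily large. By the symmetry between $h$ and its complement, it is enough to find, for each $x\in X$, a similarity that sends $x$ outside $h$ and $X\setminus\{x\}$ into $h$.

Let $B$ be the open unit ball. Let $\tau(y)=x+\rho O(y-x)$, where $\rho$ and $O$ are independent and uniform in small neighborhoods of $1/2$ and of the identity. If the neighborhoods are small enough, then for each $y\in X\setminus\{x\}$ the point $\tau(y)$ lies in $B$ and has an absolutely continuous law. By a union bound, there is $\delta\in(0,1)$ with the following property: for every Borel $Z\subseteq B$ with $\mathrm{vol}(Z)\le\delta\,\mathrm{vol}(B)$, some $\tau$ sends $X\setminus\{x\}$ into $B\setminus Z$.

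The fraction of the volume of a ball that lies outside $h$ depends continuously on the ball. By Lebesgue's density theorem, it takes values arbitrarily close to $0$ and to $1$. It therefore equals $2^{-m}\delta$ for some open ball $B_1$. Pick $z\in B_1\setminus h$, and an open ball $B_2\subset B_1$ of half the radius with $z$ on its boundary. At most a fraction $\delta$ of $B_2$ lies outside $h$. Let $\sigma$ be a similarity with $\sigma(B)=B_2$ and $\sigma(x)=z$, and choose $\tau$ for the set $Z=\sigma^{-1}(B_2\setminus h)$. Then $\sigma\circ\tau$ sends $x$ to $z\notin h$ and the rest of $X$ into $h$. ■

## 6. Conclusions and future work

For affine-invariant families in dimension $m\ge2$, full Hausdorff dimension of a concept and its complement makes a margin necessary, and no smaller dimension does. Below that threshold, the best families are learned with a number of queries that is independent of the size of the input and inversely proportional to the codimension of their concepts.

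Two questions remain. First, our bounds are tight in $k$ and $m-s$, but as $s\to m$ they place the dependence on the ambient dimension only between $m$ and $m^5$. Second, our sets come from a random construction, and we make no claim about the time needed to compute closures. It would be interesting to find explicit sets, of dimension close to $m$, for which ChainRec runs in polynomial time.

## References

B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *STOC*, 2011.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17, 2008.

H. Black, A. Mazumdar, B. Saha, and G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495, 2026.

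M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice, and M. Thiessen. Active learning of classifiers with label and seed queries. In *NeurIPS*, 2022.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. Margin-based active learning of multiclass classifiers. *Journal of Machine Learning Research*, 25, 2024.

N. Chatzikonstantinou, A. Iosevich, S. Mkrtchyan, and J. Pakianathan. Rigidity, graphs and Hausdorff dimension. arXiv:1708.05919, 2017.

Z. Dvir and G. Hu. Sylvester–Gallai for arrangements of subspaces. *Discrete & Computational Geometry*, 56, 2016.

Z. Dvir, S. Saraf, and A. Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum of Mathematics, Sigma*, 2, 2014.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

A. Greenleaf, A. Iosevich, B. Liu, and E. Palsson. A group-theoretic viewpoint on Erdős–Falconer problems and the Mattila integral. *Revista Matemática Iberoamericana*, 31, 2015.

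S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

J. Hawkes. Trees generated by a simple branching process. *Journal of the London Mathematical Society*, 24, 1981.

D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62, 1993.

A. Iosevich, A. Magyar, A. McDonald, and B. McDonald. The VC-dimension and point configurations in $\mathbb R^d$. arXiv:2510.13984, 2025.

T. Keleti. A 1-dimensional subset of the reals that intersects each of its translates in at most a single point. *Real Analysis Exchange*, 24, 1999.

J. Kivinen. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 28, 1995.

S. Lang. *Algebra*. Springer, revised third edition, 2002.

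A. Máthé. Sets of large dimension not containing polynomial configurations. *Advances in Mathematics*, 316, 2017.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

B. K. Natarajan. On learning Boolean functions. In *STOC*, 1987.

B. Poizat. Le carré de l'égalité. *Journal of Symbolic Logic*, 64, 1999.

R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 1942.

P. Shmerkin and V. Suomala. Patterns in random fractals. *American Journal of Mathematics*, 142, 2020.

R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159, 1993.
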